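# A 0.61-APPROXIMATION FOR WEIGHTED NON-PREEMPTIVE THROUGHPUT MAXIMIZATION ON ONE MACHINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a maximum-weight set of jobs, each with a size, a release time and a deadline, that one machine can process without preemption. The best published approximation ratio has been $1/2-\epsilon$ since 2000. The later improvements, including that of Im, Li and Moseley, require equal weights. We give a randomized polynomial-time algorithm with expected ratio $0.6125-\epsilon$ on one machine, for arbitrary weights and an arbitrarily long time horizon. A variant achieves expected ratio $3/4-\epsilon$ in time $n^{(\log\log n)^{O(1)}}$ times a polynomial in the input length. The main tool is an exchange property that holds across weights: the relevant jobs fall into $O(\log\log n)$ chains, along which they can replace one another weight for weight.

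## 1. Introduction.

A machine that is offered more work than it can finish on time has to choose among its jobs. In *weighted throughput maximization* there are $n$ jobs. Job $j$ has a weight $w_j>0$, a size $p_j$ and a window $(r_j,d_j]\subseteq(0,T]$, where all times are integers written in binary. A schedule gives some of the jobs pairwise disjoint intervals, each of length $p_j$ and inside the job's window. We want to maximize the weight of the scheduled jobs, and we write OPT for the optimum. Following [11], we call the problem weighted Job Interval Scheduling (JIS).

Bar-Noy et al. [3] obtained ratio $1/2$ when $T$ is polynomially bounded. For arbitrary $T$, ratio $1/2-\epsilon$ was obtained in [2, 4]. To our knowledge, no published algorithm does better on one machine.

Much more is known for equal weights. Chuzhoy, Ostrovsky and Rabani [7] achieved $1-1/e-\epsilon$, and Im, Li and Moseley [11] achieved $0.6448$. Recent work raised this to $3/4-\epsilon$ [1], $13/17-\epsilon$ [16] and $11/12-\epsilon$ [6].

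These algorithms all cut time into blocks that hold a constant number of jobs, and they discard the jobs that cross a cut. As [11] points out, this relies on uniform weights. With weights, one heavy job may compete with thousands of light ones, and each of those with thousands of lighter ones. No single partition suits all these scales.

| weights | running time | previous results | our results |
|---|---|---|---|
| equal | polynomial | $11/12-\epsilon$ [6] | – |
| arbitrary | polynomial | $1/2-\epsilon$ [2, 4] | $0.6125-\epsilon$ |
| arbitrary | $n^{(\log\log n)^{O(1)}}$ | $1/2-\epsilon$ [2, 4] | $3/4-\epsilon$ |

Table 1.1. *Published ratios and ours, for one machine and arbitrary $T$. Our ratios hold in expectation.*

### 1.1. Our Results.

**Theorem 1.1.** *Let $\alpha=49/80=0.6125$. For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm for weighted* JIS *on one machine whose schedule has expected weight at least $(\alpha-\epsilon)\mathrm{OPT}$.*

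Nothing is assumed about the weights or about $T$, and no resource augmentation is used. The ratio $\alpha$ falls short of $1-1/e$. With slightly more than polynomial time we pass that value.

**Theorem 1.2.** *For every fixed $\epsilon>0$ there is a randomized algorithm for weighted* JIS *on one machine whose schedule has expected weight at least $(3/4-\epsilon)\mathrm{OPT}$. It runs in time $n^{(\log\log n)^{O(1)}}$ times a polynomial in the input length.*

The exponents depend on $\epsilon$ and are large. We do not treat multiple machines.

### 1.2. Our Techniques.

We start from a distinction made in [11]. A job placed near an end of its window must be treated individually, while a job placed well inside can be moved. Armbruster et al. [1] let jobs of the second kind use one another's slots. We apply these ideas at all scales of a binary tree of depth $O(\log n)$ on the time horizon.

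Each node of the tree declares a summary of the movable jobs that enter and leave its children. An LP describes a distribution over these declarations, from which we sample top-down. The LP needs a variable for every sequence of declarations that a node remembers. Polynomial time therefore allows only $O(1)$ remembered bits per level. Three steps meet this budget.

First, a summary cannot list all $\Theta(\log n)$ weight classes. Small jobs can share the slot of a larger job of the same density, and much denser jobs can be inserted almost for free. This leaves $O(\log\log n)$ chains of interchangeable jobs (Lemma 4.4).

Second, every $\Theta((\log\log n)^2)$ levels we forget the declarations and keep only a short label. One summary in the label serves $\Theta(\log\log n)$ levels and spends $O(1)$ bits per chain.

Third, forgetting lets the LP assume correlations that the sampling does not reproduce. Each job is exposed to this only once. An inequality for three partly dependent events bounds the loss and gives the constant $\alpha$ (Lemma 4.1). If nothing is forgotten, we get Theorem 1.2.

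### 1.3. Related Work.

Im, Li, Moseley and Torng [12] obtain ratio $1-\epsilon$ for weighted JIS in quasi-polynomial time, using speed $1+\epsilon$. Their dynamic program also passes summaries of jobs through a tree of intervals. On $m$ machines with polynomial $T$, ratio $1-O(\sqrt{(\log m)/m})$ is known [11]. For equal weights and a constant number of sizes there is an approximation scheme [10].

We use several standard tools:

- earliest-completion greedy [15], to locate cuts as in [7];
- shifting [9] and linear grouping [8];
- guessing with $O(1)$ bits per class [5];
- the LP of a dynamic program [13];
- the rounding of Shmoys and Tardos [14].

### 1.4. Organization.

Section 2 builds the tree and a structured near-optimal schedule. Section 3 gives the LP. Section 4 rounds it and proves Theorem 1.1. Section 5 proves Theorem 1.2. The appendix proves Lemma 4.1.

## 2. Preprocessing.

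Let $1/\epsilon$ be a large power of two and let $h=\lceil\log n\rceil$, with logarithms in base two. We assume that $n$ exceeds a constant depending on $\epsilon$, since smaller instances can be solved by enumeration. It suffices to lose $O(\epsilon)\mathrm{OPT}$ in total.

Delete the jobs that do not fit in their windows, and then those of weight below $\epsilon\max_jw_j/n$. Scale the weights into $[1,n/\epsilon]$ and round them down to the form $2^i(1+\epsilon k)$, with integers $i$ and $0\le k<1/\epsilon$. This loses $O(\epsilon)\mathrm{OPT}$ and leaves at most $h^2$ distinct weights.

### 2.1. Building a Pool of Jobs.

Do the following for each weight $w$. Start with $t_0=0$. In step $i$, choose the unchosen job of weight $w$ that can finish first if started no earlier than $t_{i-1}$, and let $t_i$ be its completion time. The resulting times $t_1<\dots<t_g$ are the *marks* of weight $w$. Note that $gw\le\mathrm{OPT}$.

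Put the chosen jobs in the *pool*. Then go through all pairs $1\le a<b\le g$ with $b-a\le h^3+1$. For each pair, add to the pool the $1/\epsilon$ shortest non-pool jobs of weight $w$ whose windows contain $(t_a,t_b]$, or all such jobs if there are fewer.

**Lemma 2.1.** *There is a schedule $O$ with integer start times and weight at least $(1-2\epsilon)\mathrm{OPT}$ in which every non-pool job covers the first or the last mark of its weight in its window.*

*Proof.* Take an optimal schedule with integer start times, and let a non-pool job $j$ run in $(s,s+p_j]$. Let $i$ be maximal with $t_i\le s$. Job $j$ was a candidate in step $i+1$, so it covers $t_{i+1}$.

Delete the non-pool jobs that cover more than $h^3$ marks of their weight. They weigh at most $h^2\,\mathrm{OPT}/h^3\le\epsilon\mathrm{OPT}$.

Suppose a remaining $j$ covers exactly $t_a,\dots,t_b$ and violates the claim. Its window contains $(t_{a-1},t_{b+1}]$, so this pair added $1/\epsilon$ jobs, none longer than $j$. If one of them is absent from the optimal schedule, run it in place of $j$. Otherwise delete $j$. Different jobs use different pairs, so these deletions cost at most $\epsilon\mathrm{OPT}$. ∎

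Every job gets two *anchors*, numbered $1$ and $2$ from left to right. For a pool job they are points in $(r_j-\frac14,r_j)$ and $(d_j,d_j+\frac14)$, and we widen its window to them. For any other job they are the first and last marks of its weight in its window. We move each mark $t$ into $(t-\frac34,t-\frac14)$, and we choose all marks and pool anchors to be distinct.

From now on start times may be real. Neither this nor the widening changes which sets can be scheduled. Indeed, a sequence of jobs is feasible exactly when $r_i+p_i+\dots+p_k\le d_k$ for all $i\le k$, and the original data are integers.

### 2.2. Partitioning the Time Horizon.

For each mark or pool anchor of weight $w$, spread mass $w$ over a short interval starting at that point, keeping these intervals disjoint. Add mass to make the total a power of two, and call the measure $\mu$. Its total lies between $w(O)$ and $h^6\,\mathrm{OPT}$.

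Halve the horizon repeatedly by mass. This gives a binary tree whose nodes are intervals. The *level* of a node $v$ is $\log\mu(v)$. By construction,

$$\text{the marks and pool anchors in }v\text{, except the last one, weigh at most }\mu(v).\tag{2.1}$$

Let $H$ be the power of two in $[h^{17},2h^{17})$, and set
$$G=\lfloor\tfrac12\log h\rfloor,\qquad L=G\lceil\log h\rceil .$$

Fix an offset modulo $L$. The levels below the root that are congruent to it are *boundary levels*. The tree ends at the first negative boundary level, so it has polynomial size and at most $3h$ levels. Hence $\sum_v\mu(v)\le h^8\,\mathrm{OPT}$. A loss of $O(h^8\mu(v)/H)$ per node $v$ thus totals at most $\epsilon\mathrm{OPT}$, and we call it *negligible*.

We use the following terms.

- The boundary levels cut the tree into *bands*, and each band into subtrees called *regions*.
- The leaves of a region are its *cells*, and its other nodes are *internal*. A cell also serves as the root of a region in the next band. We write $\kappa$ for the mass of a cell in the band under discussion.
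- The internal levels of a band are divided into *groups* of $G$ levels, numbered $1,2,\dots$ from the bottom.
- A node of mass $H^4\kappa$ is a *parcel*. A non-root node of a region with at least this mass is a *target*.

An offset is *admissible* if the top band has at least $5\log H$ levels. The algorithm tries all admissible offsets.

A job *belongs* to the band in which $w_j$ exceeds the cell mass and is at most the mass of a region. Its *home* is the lowest region, in that band or above, that contains both its anchors. Its *pivot* is the lowest node of its home that contains both.

### 2.3. A Structured Schedule.

**Lemma 2.2.** *For some admissible offset there is a schedule $O^*$ of weight $(1-O(\epsilon))\mathrm{OPT}$ that is partitioned into* clusters *as follows.*

(2.2a) *Each cluster lies in its* range, *a set of consecutive cells of one region. All ranges, over all bands, are disjoint. The lowest node $v$ containing the range is internal, and the cluster weighs at most $2\mu(v)/\epsilon$.*

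(2.2b) *A cluster consists of at most $4/\epsilon^2$* big *jobs, which belong to its band, and at most $4/\epsilon$* runs. *A run is a set of pool jobs processed back to back in an internal node $z$ inside the range. Each of them has weight at most $\mu(z)$ and no anchor in $z$. Summed over all runs, $\sum\mu(z)\le2\epsilon\mathrm{OPT}$.*

(2.2c) *Every non-pool job covers one of its anchors.*

(2.2d) *Call a job* mobile *if it is in a run, or is a big pool job with no anchor in $v$. Its* destination *is the largest node containing its interval and neither of its anchors. Every destination is a target.*

(2.2e) *The clusters of lower bands inside a cell weigh at most $\kappa/\epsilon$.*

*Proof.* Call a node $z$ *overloaded* if the jobs of $O$ inside it weigh at least $\mu(z)/\epsilon$. The root is not overloaded. An *item* is either a maximal overloaded node $z$ with its jobs, or a job that lies in no overloaded node. Its *extent* is $z$ or the job's interval, respectively. The weight of an item always means its original weight. For an overloaded item this lies in $[\mu(z)/\epsilon,2\mu(z)/\epsilon)$.

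Consider an overloaded item $z$. Delete its jobs that have an anchor in $z$, unless they weigh more than $\mu(z)$. By (2.1) this costs at most $2\mu(z)$ and leaves at most one such job. The other remaining jobs are pool jobs whose windows contain $z$. Reorder them on each side of the exceptional job, so that those of weight at most $\mu(z)$ form at most two runs. At most $2/\epsilon$ jobs lie outside the runs.

Next delete the items whose weight is within a factor $H^5$ of the mass at a boundary level. Do the same for each pool job whose largest anchor-free enclosing node has such a mass. A given number is affected by $O(\log H)$ of the $L$ offsets, and most offsets are admissible. So for some admissible offset the loss is at most $\epsilon\mathrm{OPT}$. This gives (2.2d).

Assign items to bands by weight. A job of weight more than $\mu(z)$ in an overloaded item $z$ then belongs to the item's band. Delete each item whose extent is not inside one region of its band. At most one such item crosses each region boundary, and it weighs at most an $H^{-5}$ fraction of the region's mass. This loss is negligible.

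Every item of a lower band now lies in a single cell of the current band. Such a cell is not overloaded, which gives (2.2e). For each item, delete all lower-band items in the cells that its extent meets. They can occur only in the two end cells. The loss is at most $2\kappa/\epsilon$, while the item weighs at least $H^5\kappa$.

Finally, list the items of each band in time order. Items that meet a common cell are among three consecutive items of the list:

- If the cell lies in a maximal overloaded node $z$, they are among the item $z$ and the two jobs crossing its ends.
- Otherwise each of them crosses an end of the cell.

Delete two consecutive items out of every $2/\epsilon$, using the cheapest shift. This loses an $\epsilon$ fraction.

The clusters are the connected components of the relation "meet a common cell". The range of a cluster is the set of cells that its items meet. Its node $v$ is either not overloaded or maximal overloaded. So the items of the cluster weigh less than $2\mu(v)/\epsilon$, which also shows that $v$ is not a cell. ∎

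## 3. Linear Programming Relaxation for Weighted JIS.

### 3.1. Chains and Profiles.

Fix a band. A pool job is *heavy* if it belongs to the band, and *light* if $w_j\le\kappa$. Its *density class* is $\delta_j=\lfloor\log_{1+\epsilon}(w_j/p_j)\rfloor$. Let $A$ be the least integer with $(1+\epsilon)^A\ge H^6$.

Heavy jobs of equal weight form a *chain*. Light jobs, with weights written as $2^i(1+\epsilon k)$, are in the same chain if they agree in
$$k,\qquad i \bmod \log(1/\epsilon),\qquad \delta_j\bmod A .$$
There are $C=O_\epsilon(\log h)$ light chains and $O_\epsilon(L)$ chains in all. Sort each chain by decreasing density class, then by increasing size, then by index. Write $j\preceq k$ for this order.

A *profile* $\nu$ puts a nonnegative amount of weight on each heavy or light job. Its total is $|\nu|$. A *transport* from $\nu$ to $\nu'$ moves weight from jobs $j$ to jobs $k\succeq j$, where $j$ sends at most $\nu(j)$ and $k$ receives at most $\nu'(k)$.

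The *deficiency* of $\nu\to\nu'$ is the weight of $\nu$ left behind by a best transport. By Hall's theorem it equals
$$\sum_{\text{chains}}\ \max_{S}\big(\nu(S)-\nu'(S)\big),$$
where $S$ ranges over the suffixes of the chain, including the empty one. We write $\nu\preceq\nu'$ if the deficiency is zero. The same sum with absolute values is denoted $\|\nu-\nu'\|$. When transports are composed, their losses at most add up.

Each node $v$ has a *grid*. In each chain, scan the jobs that have an anchor in $v$ and select the first. Afterwards select a job whenever skipping it would bring the weight skipped since the last selection above $\mu(v)/H$. By (2.1), at most $H+2$ jobs per chain are selected. To *round* a job is to replace it by the last grid job at or before it.

A profile is *$\eta$-simple* if on each chain it is a sum of $1/\eta$ equal point masses, whose common weight is a multiple of $\eta\kappa/H$.

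**Lemma 3.1.** (a) *Let $\nu$ be supported on jobs with an anchor in $v$, with $\nu(j)\le w_j$. Rounding to the grid of $v$ gives $\nu'\preceq\nu$ with $\|\nu-\nu'\|\le h\mu(v)/H$.*

(b) *Every profile $\nu$ has an $\eta$-simple $\nu'\preceq\nu$, supported within the support of $\nu$, with $\|\nu-\nu'\|\le\eta|\nu|+h\kappa/H$.*

*Proof.* In (a), a suffix loses only jobs from one skipped stretch. For (b), cut the weight on each chain into $1/\eta$ consecutive equal parts. Move each part to its first job and round its weight down. ∎

### 3.2. Declarations and Labels.

Let $K=5/\epsilon^2$. An internal node $v$ of a region makes a *declaration* with the three parts below. Every profile in it is $(\epsilon/L)$-simple, is supported on the grids of the region, and has total at most twice the region's mass.

**(D1)** For each child $c$, an import profile $I(c)$. Also an export profile $E(c,y)$ for each target $y$ of the region that is a sibling of $c$ or of an ancestor of $c$.

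**(D2)** A profile $B(v,y)$ for each target $y$ below $v$ whose parent is in the group of $v$.

**(D3)** Optionally, a cluster. Its range must lie in $v$, meet both children, and avoid the ranges declared above $v$. The cluster lists at most $K$ of each of the following:

- *named jobs*, which are heavy jobs with an anchor in $v$;
- *slots*, each given by a heavy grid job $k$ of the region, with profile equal to weight $w_k$ on $k$;
- *containers*, each given by an internal node $z$ inside the range and a profile $\nu$ on jobs of weight at most $\mu(z)$.

A slot has length $p_k$. A container has length $\sum_k\nu(k)(1+\epsilon)^{-\delta_k-1}$.

Consider a pool job with an anchor in the region, whose home is this region or a higher one. In the first case its *reach* is the group number of its pivot, or $0$ if the pivot is a cell. In the second case its reach is $\infty$.

The declaration of a cell $c$ is called its *label*. It involves only light jobs and has four parts.

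**(L1)** A bit that records whether $c$ lies in a range of this or a higher band. If it does, no cluster may be declared inside $c$.

**(L2)** An $\epsilon$-simple profile $I^*(c)$ of total at most $\kappa/\epsilon$, on the grids of the ancestors of $c$ in the region.

**(L3)** For $s=1,2$, an $\epsilon$-simple profile $E^*(c,s,\infty)$ of total at most $2\kappa$, on the grid of $c$.

**(L4)** For $s=1,2$ and each group $\gamma$, a profile $E^*(c,s,\gamma)$ of the following form.

- Choose a power of two $\lambda\in[\kappa/H,2\kappa]$, and an integer $u\ge1$ for each light chain, with $\sum u\le2C$.
- The *list* of a chain consists of its jobs of reach $\gamma$ whose anchor $s$ is in $c$. Lay the list out on a line in chain order, giving job $j$ length $w_j$.
- The profile uses only the jobs at positions $i\epsilon u\lambda$, for $0\le i<1/\epsilon$. Each position carries a multiple of $\epsilon^2u\lambda$ that is at most $u\lambda$.

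The *context* of a region is the sequence of labels of the higher-band cells that contain it. A *history* at a node consists of its region's context and the declarations from the region's root down to that node. So a region knows only the labels from higher bands.

**Lemma 3.2.** *There are $n^{O_\epsilon(1)}$ histories.*

*Proof.* A point mass in a declaration takes $O(L)$ bits. So does a node of the region and, by (2.1), a named job. A declaration has $O(2^G)+O_\epsilon(L)$ profiles, each with $O_\epsilon(L^2)$ point masses. The internal declarations on one path through a region therefore take $O_\epsilon(\sqrt h\,L^4)\le h$ bits.

Parts (L2) and (L3) have $O_\epsilon(C)$ point masses of $O(\log h)$ bits each, which makes $O_\epsilon(L)$ bits. Part (L4) takes $O_\epsilon(C)=O_\epsilon(G)$ bits per group. So a label has $O_\epsilon(L)$ bits, and a context has $O_\epsilon(h)$. ∎

A *layout* of a cluster declared at $v$ is a sequence of at most $K$ entries, of total weight at most $h\mu(v)$. It contains all the named jobs, slots and containers of the cluster. It may also contain:

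- non-pool jobs that belong to the band and have an anchor in the range;
- *batches*. A batch consists of back-to-back copies of one pool job. It is tagged with a higher band, for which that job is light.

The entries must fit in the range in the given order, with named and non-pool jobs inside their windows and each container inside its node $z$. Slots and batches only reserve time and have no window. There are polynomially many layouts, and each can be checked greedily. Layouts are not part of any history.

### 3.3. The Relaxation.

The LP describes a random process. Each node draws its declaration from a distribution that depends on its parent's history. At the root of a region it depends only on the context. Each cluster draws a layout from a distribution that depends on the history at its node. All draws use fresh randomness.

There is a variable for the probability of each history, and of each history together with a layout. The natural consistency equations are linear:

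- The histories at the root of the tree have total probability one.
- The extensions of a history to a given child sum to its probability. So do its layouts, if it declares a cluster.
- The histories at a region's root with a given context have the same total probability as the histories of the cell above that produce this context.

Every nonnegative solution defines a process with these probabilities.

**Demands.** We attach nonnegative numbers to histories. Let $j$ be a pool job.

- A history at its pivot $v$, if $v$ is internal, has a *demand* $b_{j,y}$ for each $y$ in (D2) that lies strictly between the anchors of $j$. Put $b_j=\sum_yb_{j,y}$.
- Consider the cell of $j$'s own band that contains anchor $s$. A history there has a demand $q_{j,s,\beta}$ for each band $\beta$ from $j$'s own band up to its home band. Let $U_{j,s}$ be $\sum_\beta q_{j,s,\beta}$, plus one if the history names $j$. We require $U_{j,s}\le1$.

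As a profile, a demand $q$ puts weight $w_jq$ on $j$.

For a non-pool job put $b_j=0$. Let $U_{j,1}$ indicate that $j$ is in a layout whose range contains anchor 1. Let $U_{j,2}$ indicate that it is in a layout whose range contains anchor 2 but not anchor 1.

**Credits.** Let $c_s$ be the cell of $j$'s home that contains anchor $s$. Each history at $c_s$ has a *credit* $\zeta_{j,s}\in[0,1]$. The *key* of this history is defined as follows.

- If the home is above $j$'s own band, the key is the context that the history produces below $c_s$.
- Otherwise, for a pool job, the key is the history itself.
- Otherwise, the key is the prefix of the history that ends with the declaration of a range containing $c_s$, or a null symbol if there is none.

With $\sigma_j$ the history at the pivot, we require

$$b_j+\mathbf E[\zeta_{j,1}+\zeta_{j,2}\mid\sigma_j]\le1,\tag{3.1}$$
$$\mathbf E[\zeta_{j,s}\mid\text{key}]\le\mathbf E[U_{j,s}\mid\text{key}].\tag{3.2}$$

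**Costs.** Let $\Gamma$ be the sum of $\mu(z)$ over all declared containers. Let $D$ be the total deficiency of the following transports.

**(T1)** At each internal $v$ and for each $y$: from the demands $b_{j,y}$ to $B(v,y)$.

**(T2)** At each cell $c$: from the profiles $E^*(c,s,\gamma)$, and the demands at $c$ of heavy jobs for this band, to the profiles $E(c,y)$. Weight with anchor $s$ and reach $\gamma$ may go to $y$ only if the parent of $y$ is in a group below $\gamma$. Also, $y$ must be to the right of $c$ if $s=1$, and to the left if $s=2$.

**(T3)** At each internal $v$ with children $c,c'$, and for each $y$ outside $v$: $E(c,y)+E(c',y)\to E(v,y)$.

**(T4)** At each node $v$ with sibling $v'$: from $I(v)+E(v',v)+\sum_xB(x,v)$, with undefined terms omitted. If $v$ is a cell, the receiver is $I^*(v)$. Otherwise the receivers are the import profiles of its children, the slots declared at $v$, and the containers with node $v$.

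**(T5)** At each cell $c$ of a band $\beta$: $\mathbf E[Q(c,s,\gamma)]\to E^*(c,s,\gamma)$ and $I^*(c)\to\mathbf E[S(c)]$. Here $Q(c,s,\gamma)$ is the profile of the demands $q_{j,s,\beta}$ of light jobs with anchor $s$ in $c$ and reach $\gamma$. The profile $S(c)$ is that of the batches in $c$ tagged $\beta$. Both expectations are conditional on the context below $c$.

The objective is
$$\max\quad \alpha\sum_jw_j\,\mathbf E[b_j+\zeta_{j,1}+\zeta_{j,2}]-2\,\mathbf E[D+\Gamma].\tag{LP}$$

This is a linear program of polynomial size. Each of (T1)–(T4) is determined by one history, and (T5) by one context. As variables we take the demands, credits and transported amounts, each multiplied by the probability of its history or context. Whenever we condition on an event, that event is determined by the histories over which we sum. Multiplying by its probability therefore gives a linear constraint.

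### 3.4. The Value of the Relaxation.

**Lemma 3.3.** *For the offset of Lemma 2.2, the value of* (LP) *is at least $(\alpha-O(\epsilon))\mathrm{OPT}$.*

*Proof.* We encode $O^*$ with deterministic declarations. Declare its ranges, name the big pool jobs that are not mobile, and put the non-pool jobs in the layouts.

*Exact profiles.* Let $j$ be mobile, with destination $y$ in band $\beta$. The parent of $y$ contains exactly one anchor $s$ of $j$, so it lies strictly below the pivot.

- If this parent and the pivot are in the same group of the same region, set $b_{j,y}=1$ and add $j$ to $B(\text{pivot},y)$.
- Otherwise set $q_{j,s,\beta}=1$. Add $j$ to $E(c,y)$ for all $c$ from the anchor's cell up to the sibling of $y$. If $j$ is light, add it also to the appropriate profile $E^*$ of that cell.

Round $j$ to the grid of the parent of $y$, obtaining $j'$. Pass weight $w_j$ on $j'$ down from $y$ through the import profiles. Where it ends depends on $j$'s cluster.

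- If the cluster is in band $\beta$ and $j$ is big, it ends in a slot $j'$. Note that $p_{j'}\le p_j$.
- If the cluster is in band $\beta$ and $j$ is in a run, it ends in a container for that run.
- If the cluster is in a lower band, it ends in $I^*(c)$, where $c$ is the cell containing $j$'s interval.

For these exact profiles, the only deficiency in (T1)–(T4) comes from replacing $j$ by $j'$ at $y$. It is negligible by Lemma 3.1(a).

*Batches.* A big job whose destination is in a higher band becomes a batch of one copy, tagged with that band.

Now consider the jobs of a run whose destinations are in higher bands. Let them have total size $\ell$ and total weight $W$. Choose one of them, $k$, with probability
$$\pi_k=(1-\epsilon)p_k/\ell+\epsilon w_k/W .$$
Use a batch of $\lfloor(1-\epsilon)/\pi_k\rfloor$ copies of $k$, tagged with the band of its destination. This batch has length at most $\ell$ and weight at most $W/\epsilon$.

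The expected number of copies of $k$ is at least $1-\epsilon-\pi_k$. So the run adds at most $\epsilon W+\mu(z)$ to the deficiency in (T5). By (2.2b), these terms and $\Gamma$ total $O(\epsilon)\mathrm{OPT}$.

*Simplifying the profiles.* Round each $E(c,y)$ and $E^*(c,s,\infty)$ to the grid of $c$, and each $B(v,y)$ to the grid of $v$. Then apply Lemma 3.1(b) to all profiles except those of slots and of (L4). The required bounds on their totals follow from (2.1) and (2.2e).

A mobile job occurs in $O(L)$ profiles with $\eta=\epsilon/L$, and in at most two with $\eta=\epsilon$. Each profile takes part in at most two transports. So $D$ grows by $O(\epsilon)\mathrm{OPT}$.

The quantity $(1+\epsilon)^{-\delta_k-1}$ is at most $p_k/w_k$ and does not decrease along a chain. Hence a container is no longer than the jobs it replaces. With (2.2a) and (2.2b), this shows that the layouts are valid.

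*The profiles in* (L4). We first change which jobs are demanded. Let the demands $q_{j,s,\beta}$ of light jobs for their home band vary, subject to two conditions:

- Every job is used to total extent at most one, counting its other uses above.
- On every list, the new demand profile has the same total as the old one and is $\preceq$ it.

Among these choices, minimize the sum over all lists of demanded weight times position in the list. Then every job that precedes a demanded job in a list is fully used, since otherwise some weight could move to it. The total used weight is still $w(O^*)$.

Fix $(c,s,\gamma)$. Let $R$ be the total used weight in a given list, and let $R_{\rm all}\le2\kappa$ be the sum of $R$ over the $C$ lists. Take $\lambda$ to be the least power of two that is at least $\max\{R_{\rm all}/C,\kappa/H\}$, and put $u=\lfloor R/\lambda\rfloor+1$. Then
$$\sum u\le2C,\qquad \sum u\lambda\le3R_{\rm all}+C\kappa/H .$$

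Move each demand to the last permitted job at or before it. The jobs strictly between two permitted positions weigh at most $\epsilon u\lambda$. The demand after the last permitted job is also at most $\epsilon u\lambda$, because predecessors of demanded jobs are fully used and $R<u\lambda$. Rounding the amounts down loses at most another $\epsilon u\lambda$.

This gives a profile of the form (L4) within distance $2\epsilon\sum u\lambda$ of the demands. Each job is in at most two lists, so these distances total $O(\epsilon)\mathrm{OPT}$. The new demands are $\preceq$ the old ones, so (T2) and (T5) grow by at most that much.

Finally set $\zeta_{j,s}=U_{j,s}$, except that a named job is credited on one side only. Constraints (3.1) and (3.2) hold, and the credited weight is $w(O^*)$. ∎

## 4. Rounding.

Solve (LP) and run its process. This gives pairwise disjoint ranges with their layouts, together with the demands. We first bound the weight that is demanded. Then we route the demands, and finally we pack the jobs.

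### 4.1. The Demanded Weight.

The following inequality is proved in Appendix A.

**Lemma 4.1.** *Let $\sigma$ be a random variable and let $b\in[0,1]$ be a function of it. Let $(y_1,\zeta_1)$ and $(y_2,\zeta_2)$ take values in $[0,1]^2$ and be independent given $\sigma$. Suppose that $b+\mathbf E[\zeta_1+\zeta_2\mid\sigma]\le1$, and that $\mathbf E[\zeta_s\mid y_s]\le y_s$ for $s=1,2$. Then*
$$\mathbf E\big[1-(1-b)(1-y_1)(1-y_2)\big]\ge\alpha\,\mathbf E[b+\zeta_1+\zeta_2].$$

Let $V=\sum_jw_j\min\{1,b_j+U_{j,1}+U_{j,2}\}$.

**Lemma 4.2.** $\mathbf E[V]\ge\alpha\sum_jw_j\,\mathbf E[b_j+\zeta_{j,1}+\zeta_{j,2}]$.

*Proof.* Fix $j$ and let $y_s=\mathbf E[U_{j,s}\mid\text{key}]$. Condition on all histories in $j$'s home. Then $U_{j,s}$ has mean $y_s$. The two variables are also independent: they are determined below different cells, or by different layouts, or one of them is constant.

Since $\min\{1,b+U_1+U_2\}\ge1-(1-b)(1-U_1)(1-U_2)$, job $j$ contributes at least $w_j\mathbf E[1-(1-b_j)(1-y_1)(1-y_2)]$.

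The pair $(y_s,\zeta_{j,s})$ is a function of the history at $c_s$, and these two histories are independent given $\sigma_j$. By (3.1) and (3.2), Lemma 4.1 applies. ∎

### 4.2. Routing the Demands.

For a parcel $P$, let $S(P)=\sum_{c\subseteq P}S(c)$, summed over its cells. A layout at $v$ weighs at most $h\mu(v)$. Therefore, in every outcome,

$$\text{the layouts of lower bands inside a cell weigh at most }h^3\kappa.\tag{4.1}$$

**Lemma 4.3.** *We can fractionally assign the pool jobs that are not named to slots, containers and parcels inside their windows, each job to extent at most one, so that the following holds. The profile received by a slot or container is $\preceq$ its declared profile, and the profile received by a parcel $P$ is $\preceq S(P)$. The assigned weight, plus the weight of the distinct named and non-pool jobs in the layouts, is at least $V-D-Z$, where $\mathbf E[Z]\le\epsilon\mathrm{OPT}$.*

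*Proof.* Fix a parcel $P$ and condition on the histories in its region. Let $X(c)$ be either $S(c)$, or $Q(c,s,\gamma)$ for fixed $s,\gamma$. These profiles are independent over the $H^4$ cells of $P$. By (4.1) and (2.1), $|X(c)|\le h^3\kappa$.

Put $X=\sum_cX(c)$. For any suffix, the standard deviation of its weight under $X$ is at most $h^3\kappa H^2=h^3\mu(P)/H^2$.

On each chain, classify the suffixes by their expected weight, in steps of $\mu(P)/H$. Keep the smallest and the largest suffix of each class. This keeps $O(h^3H)$ suffixes, and the deviation of any suffix exceeds the largest of theirs by at most $\mu(P)/H$. Hence
$$\mathbf E\|X-\mathbf EX\|=O\big(Ch^6\mu(P)/H\big).$$
Let $Z$ be the sum of all these distances. Its expectation is negligible.

In each band we compose the transports as follows.

1. In each parcel and for each $(s,\gamma)$, send the actual light demands to their expectation, and then by (T5) to the labels.
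2. Apply (T1)–(T4). These take the weight up to a target and then down inside it.
3. In each parcel, send the weight that reaches the profiles $I^*(c)$ by (T5) to $\mathbf E[S(P)]$, and then to $S(P)$.

Whenever a profile is only partly filled, we forward its contents proportionally. In total at most $D+Z$ is lost.

A demand $b_{j,y}$ enters the target $y$, which lies in the window of $j$. Any other demand enters a target $y$ permitted by (T2). Step 1 may have moved it to another cell of the same parcel. Targets are at least as large as parcels, so anchor $s$ is still in the sibling of $y$. The condition on reach puts the other anchor outside the parent of $y$. Thus $y$ again lies in the window. The slot, container or parcel that the demand reaches is inside $y$.

Finally, cancel the assignments of named jobs, and scale down those of any job assigned more than once in total. ∎

### 4.3. Packing a Parcel.

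The next lemma justifies the definition of chains. From here on, each copy in a batch is also called a slot.

**Lemma 4.4.** *Let $X$ be a set of light jobs whose windows contain the parcel $P$, and whose profile is $\preceq S(P)$. We can schedule a subset of $X$ of weight at least $(1-3\epsilon)w(X)-2\mu(P)/H$. The schedule uses only the slots of $S(P)$, each of which receives at most its own weight, and one cleared cell of $P$ that contains such a slot. The loss from clearing this cell is not counted here.*

*Proof.* We may assume $|S(P)|\ge\mu(P)/H$. Let $d$ be the least integer such that the slots of density class at most $d$ weigh at least $\mu(P)/H$. These slots lie in $H^4$ cells. So one of the cells containing them has length at least
$$\mu(P)(1+\epsilon)^{-d-1}/H^5 .$$
By (4.1), $w(X)\le h^3\mu(P)$. The jobs of $X$ with class at least $d+A$ thus have total size at most $h^3\mu(P)(1+\epsilon)^{-d}/H^6$. They all fit in that cell.

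Now fix a chain. It has exactly one density class $d'$ in $[d,d+A)$. Let $\omega$ be the weight of its slots of class below $d$. Remove jobs from the end of the chain until weight at least $\omega$ is removed or no job is left. Over all chains this costs at most $\mu(P)/H+C\kappa\le2\mu(P)/H$.

The jobs still to be placed have class $d'$, and their profile is $\preceq$ that of the slots of class $d'$. Among these jobs and slots, any two weights differ by a factor that is a power of $1/\epsilon$. Moreover, the smaller weight has the smaller size.

Lay the jobs on one line and the slots on another, both in decreasing chain order, with length equal to weight. Let $k$ be the slot at the point where job $j$ starts. By dominance, $j\preceq k$. The weights of all earlier jobs, and of all slots up to $k$, are multiples of $w_j$. So the whole segment of $j$ lies within that of $k$. Assign $j$ to $k$.

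Each slot $k$ receives weight at most $w_k$. If it receives a job of weight $w_k$, that job is no longer than $k$ and fits. Otherwise all its jobs weigh at most $\epsilon w_k$, and they fit once their total weight is at most $w_k/(1+\epsilon)$. Removing jobs until this holds loses at most a $3\epsilon$ fraction. ∎

### 4.4. Proof of Theorem 1.1.

We round the assignment of Lemma 4.3 as in [14]. First scale the amounts in containers by $1/(1+\epsilon)$. Density classes do not increase along a chain, so the fractional size in a container is then at most its length. Next, form bins that each hold at most one job in total:

- A declared slot is a bin. It has received only jobs of its own weight and no larger size.
- For a container, sort its fractional jobs by decreasing size and fill bins in this order.
- For each parcel, chain and weight, do the same in decreasing chain order.

The assignment is now a fractional matching of jobs to bins. Compute an integral matching on its support with at least the same weight.

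Discard the job in the first bin of each container, and of each triple of parcel, chain and weight. This costs at most $\Gamma$, plus a negligible $Ch^2\kappa$ per parcel.

In a container, each remaining job is no longer than any job of the preceding full bin. So the container's jobs fit. In a parcel, each remaining job is $\preceq$ all jobs of the preceding full bin. So the jobs of $P$ have profile $\preceq S(P)$, and we place them by Lemma 4.4. Keep one copy of each named job and of each non-pool job in the layouts.

It remains to clear one cell per parcel. That cell contains a batch, so by (L1) it lies in no range of its own or a higher band. Everything else scheduled in it is charged to the layouts inside it, either directly or through a parcel of a lower band. By (4.1), clearing costs at most $2h^3\kappa$, which is negligible.

The final schedule has weight at least $(1-4\epsilon)(V-D-Z)-\Gamma-O(\epsilon)\mathrm{OPT}$. By Lemmas 4.2 and 4.3, its expectation is at least $1-4\epsilon$ times the value of (LP), minus $O(\epsilon)\mathrm{OPT}$. Lemma 3.3 and a rescaling of $\epsilon$ give Theorem 1.1. All numbers involved have polynomially many bits, so the running time is polynomial in $n$ and the input length. ∎

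## 5. Proof of Theorem 1.2.

Make three changes to the algorithm:

- Use groups of one level, keeping $L$ as before.
- Let a context retain all declarations above it, and not only the labels.
- Replace $\alpha$ by $3/4$ in (LP).

Every declaration now has $(\log h)^{O(1)}$ bits, so there are $n^{(\log\log n)^{O(1)}}$ histories. The proof of Lemma 3.3 goes through with $3/4$ in place of $\alpha$, and Sections 4.2–4.4 are unchanged. It suffices to prove Lemma 4.2 with the factor $3/4$.

Fix a job $j$. Both children of an internal pivot contain an anchor, so $b_j=0$.

Let $\sigma=\sigma_j$, with one exception. If $j$ is a non-pool job and $\sigma_j$ declares a range of $j$'s own band that contains one of its anchors, let $\sigma$ be the shortest prefix that does so.

In every case, $U_{j,1}$ and $U_{j,2}$ are independent given $\sigma$. Every non-null key determines $\sigma$, and a null key forces $U_{j,s}=\zeta_{j,s}=0$.

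Put $z_s=\mathbf E[\zeta_{j,s}\mid\sigma]$. Then (3.1) gives $z_1+z_2\le1$, and (3.2) gives $\mathbf E[U_{j,s}\mid\sigma]\ge z_s$. Therefore
$$\mathbf E\big[\min\{1,U_{j,1}+U_{j,2}\}\mid\sigma\big]\ge z_1+z_2-z_1z_2\ge\tfrac34(z_1+z_2).$$
The last step is the two-boundary estimate also used in [1]. Summing over the jobs completes the proof. ∎

## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. In *STOC*, 2026. arXiv:2603.29451.

[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5), 2001.

[3] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM J. Comput.*, 31(2), 2001.

[4] P. Berman and B. DasGupta. Improvements in throughput maximization for real-time scheduling. In *STOC*, 2000.

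[5] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 35(3), 2005.

[6] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[7] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.*, 31(4), 2006.

[8] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 1981.

[9] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1), 1985.

[10] D. Hyatt-Denesik, M. Rahgoshay, and M. R. Salavatipour. Approximations for throughput maximization. arXiv:2001.10037, 2020.

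[11] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. *SIAM J. Discrete Math.*, 34(3), 2020.

[12] S. Im, S. Li, B. Moseley, and E. Torng. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In *SODA*, 2015.

[13] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38(1), 1990.

[14] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62, 1993.

[15] F. C. R. Spieksma. On the approximability of an interval scheduling problem. *J. Scheduling*, 2(5), 1999.

[16] W. Tong and Y. Xu. Coordinating boundaries: improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656, 2026.

## Appendix A. Proof of Lemma 4.1.

The hypothesis gives $\mathbf E[(1-y_s)(y_s-\zeta_s)]\ge0$ for $s=1,2$. Add $3/4$ times each of these terms to the right-hand side of the claim. We prove the resulting stronger inequality for each value of $\sigma$.

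Condition on $\sigma$, and let $(y,\zeta)$ be one of the two pairs, chosen by a fair coin. Put
$$u=1-b,\quad z=\mathbf E\zeta,\quad a_1=\mathbf E[y\zeta],\quad a_0=\mathbf E[y(1-\zeta)],\quad a=a_0+a_1 .$$
Then $2z\le u\le1$. Independence and the AM–GM inequality give $\mathbf E[(1-y_1)(1-y_2)]\le(1-a)^2$. So it suffices to show that
$$\Phi=1-u(1-a)^2-\alpha(1-u+2z)-\tfrac32\,\mathbf E[(1-y)(y-\zeta)]\ \ge\ 0 .$$
Since $\Phi$ is linear in $u$, we check the two extreme values.

*Case $u=1$.* Expanding gives
$$\Phi=\tfrac12a_0-a_1-a^2+(\tfrac32-2\alpha)z+\tfrac32\mathbf E[y^2].$$
By Cauchy–Schwarz, $\mathbf E[y^2]\ge a_1^2/z+a_0^2$, where $0/0$ is read as $0$. Using $\alpha\le5/8$ and $z\le1/2$, we get
$$\Phi\ge\frac{(a_1-z/2)^2}{z}+\frac{a_0^2}{2}-2a_0\big(a_1-\tfrac14\big).$$
This is nonnegative if $a_1\le1/4$. Otherwise the first term is at least $2(a_1-\frac14)^2$, so $\Phi\ge\frac12(2a_1-\frac12-a_0)^2\ge0$.

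*Case $u=2z$.* Put $t=1-a$. We have $\mathrm{Cov}(y,\zeta)-\mathrm{Var}\,y\le\frac14\mathrm{Var}\,\zeta\le\frac14z(1-z)$. Therefore
$$\mathbf E[(1-y)(y-\zeta)]\le t(1-z-t)+\tfrac14z(1-z).$$
Substituting and minimizing over $t$ gives
$$\Phi\ge1-\alpha-\frac{9(1-z)^2}{8(3-4z)}-\frac38z(1-z)=\frac1{80}-\frac38\cdot\frac{z(1-2z)^2}{3-4z}.$$
Let $x=1-2z\in[0,1]$. The right-hand side is nonnegative exactly when $15x^3-15x^2+2x+1\ge0$. This holds on $[0,1]$ because
$$15x^3-15x^2+2x+1=15(x-0.59)^2(x+0.18)+0.06013-0.0355x .\qquad∎$$
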